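\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\Large\textbf{Subgroup analysis from few visits with no model for the errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\Large\textbf{Abstract}}\end{center}
Latent subgroups of disease progression are usually sought in cohorts with many patients and few visits per patient. Likelihood methods can then mistake non-normal errors for subgroups, while distribution-free clustering is justified only as the number of visits grows. In this article, we show that a bounded number of visits suffices with no model for the errors. The errors must have light tails and the same law in every subgroup, but they may be skewed, multimodal, nonstationary and arbitrarily dependent within a subject. For an open and dense set of such laws, a single estimator finds the number of subgroups, which may be one, and estimates their trajectories at the rate that is minimax when memberships are observed. It also yields pointwise confidence intervals. Two visits are enough if the trajectories take distinct values at some time, however large the noise. The method uses the complex zeros that subgroups force on the moment generating function of the responses. For the classical location mixture it gives root-$n$ estimators without symmetry or any other shape restriction. We also show that with exponential tails the trajectories can fail to be even locally identified.

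\section{Introduction}
Patients with Alzheimer's disease decline in different ways, and a trial is easier to design if the typical patterns of decline are known. Liu et al.\ (2021) searched for such patterns by applying the concave fusion penalty of Ma and Huang (2017) to subject-specific spline coefficients. They wanted to learn the number of subgroups and to draw inference on each trajectory without specifying the distribution or the correlation of the errors. Their theory, like that of Bonhomme and Manresa (2015) and Vogt and Linton (2017), rests on classifying every subject correctly, so it lets the number of visits tend to infinity. Their cohort has 1253 patients with between 4 and 13 visits. When the number of visits is bounded and the subgroups overlap, a positive fraction of subjects is misclassified by any rule.

The usual alternative is a growth mixture model with normal errors (Muth\'en and Shedden, 1999). Bauer and Curran (2003) showed that it finds several classes in a homogeneous but non-normal population. The question of how to tell a mixture from a single skewed law goes back to Pearson (1895), and existing answers replace normality by another structure. One is symmetry (Bordes et al., 2006; Hunter et al., 2007; Butucea and Vandekerkhove, 2014). Another is independence of the errors across measurements (Hall and Zhou, 2003; Allman et al., 2009; Gassiat and Rousseau, 2016; Vandermeulen and Scott, 2019). A third is an error law that does not change with the covariate, together with non-parallel or well separated curves (Kitamura and Laage, 2018; Aragam and Yang, 2023). If the errors are only assumed unimodal, two groups are detectable only once they produce two modes (Jawad and Ravindra, 2027). Several of these results allow heavy tails or subgroup-specific error laws, which ours do not. To our knowledge, none leaves the shape, the serial dependence and the time variation of the errors all unspecified.

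We show that all three can be left unspecified if the errors have light tails and a common law. Some error laws must be excluded, since an error can itself contain a hidden subgroup effect. We prove that it is enough to exclude a closed nowhere dense set. Outside it, one estimator selects the number of subgroups consistently and attains the rate $n^{-2r/(2r+1)}$ for trajectories of smoothness $r$. It is asymptotically normal when the errors have finite Fisher information. The separation between subgroups need not be large relative to the noise, and no subject is ever classified.

The starting point is that the moment generating function of the responses is divisible by an exponential sum determined by the subgroups. We turn divisibility into an estimating equation that is unbiased for every light-tailed error law. Merging all subgroups also solves this equation, so our penalty rewards separation where a fusion penalty discourages it. Recovering a convolution factor from zeros is an old idea in image restoration (Lane and Bates, 1987), and Gassiat and Rousseau (2016) used zeros of entire functions to identify translation mixtures. Quotients of exponential sums were studied by Ritt (1929), and Parthasarathy et al.\ (1962) showed that a generic law has no convolution factor. We also draw on continua of moment conditions (Carrasco and Florens, 2000), one-step estimation with sample splitting (Schick, 1986) and the operator structure of smooth backfitting (Mammen et al., 1999).

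Section 2 states the model and Section 3 constructs the estimator. Section 4 gives the theorems, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

\section{Model}
Fix $m\ge2$ and let $\T=\{t\in[0,1]^m:t_1\le\dots\le t_m\}$. Subject $i$ is seen at times $T_i\in\T$ and has responses
\begin{equation}\label{model}
Y_{ij}=\alpha_{Z_i}(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.
\end{equation}
Subjects are independent and identically distributed, and we observe $O_i=(T_i,Y_i)$. The label $Z_i\in\{1,\dots,K\}$ is independent of $(T_i,\varepsilon_i)$ and equals $k$ with probability $p_k>0$. The trajectories $\alpha_1,\dots,\alpha_K$ are distinct continuous functions, and $K\ge1$ is unknown. We call $\theta=(p,\alpha)$ a \emph{configuration}. Given $T_i=t$, the vector $\varepsilon_i$ has an unknown law $F_t$ on $\R^m$ with mean zero, and we write $F=(F_t)_{t\in\T}$.

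For unbalanced data, one may keep $m$ visits from each subject who has at least $m$. The assumptions then refer to the retained data.

\section{Estimation}
Write $\alpha_k(t)=(\alpha_k(t_1),\dots,\alpha_k(t_m))$ and $z\cdot y=\sum_jz_jy_j$. For $z\in\mathbb{C}^m$ let
\[
L_t(z)=E(e^{z\cdot Y}\mid T=t),\qquad P_{\theta,t}(z)=\sum_{k=1}^Kp_ke^{z\cdot\alpha_k(t)},\qquad M_t(z)=\int e^{z\cdot y}\,dF_t(y).
\]
Then $L_t=P_{\theta,t}M_t$. For light-tailed errors, $M_t$ is entire and $M_t(z)=1+O(|z|^2)$ at the origin.

We evaluate these functions at $z=\zeta w$, where $w\in\R^m$ and $|\zeta|=1$. Give $w$ the probability law $\nu$ with density proportional to $\exp(-e^{|w|})$, and give $\zeta$ the uniform law. Let $\|\cdot\|_\circ$ be the resulting $L^2$ norm and $\langle\cdot,\cdot\rangle_\circ$ the real part of its inner product. Let $\Pi$ be the projection that keeps, for each $w$, the Fourier modes $\zeta^l$ with $l\le1$. It annihilates $M_t-1$. Define
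\[
\mu_{\theta,t}(w)=\min\Big\{1,\ \min_{|\zeta|=1}|P_{\theta,t}(\zeta w)|\Big\},\qquad
\A_{\theta,t}g=\Pi\big(\mu_{\theta,t}^2\,g/P_{\theta,t}\big),
\]
with $\mu/P=0$ wherever $\mu=0$. The residual of a subject at a candidate $\theta'$ is
\[
\rho(O;\theta')=\A_{\theta',T}\big(e^{z\cdot Y}-P_{\theta',T}\big).
\]
Since $L_t-P_{\theta',t}=M_t(P_{\theta,t}-P_{\theta',t})+(M_t-1)P_{\theta',t}$, we have
\begin{equation}\label{key}
E\{\rho(O;\theta')\mid T=t\}=\A_{\theta',t}(L_t-P_{\theta',t})=\A_{\theta',t}\{M_t(P_{\theta,t}-P_{\theta',t})\}.
\end{equation}
This is zero at $\theta'=\theta$, whatever the error law.

It is convenient to view $\theta$ as an $\R^K$-valued function on $\X=\{*\}\cup[0,1]$, with $\theta(*)=p$ and $\theta(x)=(\alpha_1(x),\dots,\alpha_K(x))$. We give $\X$ Lebesgue measure plus a unit mass at $*$, and write $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for its norms and inner product. Split the subjects into blocks $I_0,\dots,I_{S+1}$, where $S=\lceil\log n\rceil$. Each block but the last has $N=\lfloor n/\log^2n\rfloor$ subjects, so the last has $n'=n\{1-o(1)\}$.

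Block $I_0$ gives the initial estimator. Partition $\T$ by cubes of side $1/\lceil n^{1/(m+2)}\rceil$. Let $\hat f$ be the histogram density of the $T_i$. Let $\hat L_t(z)$ be the average of $e^{z\cdot Y_i}$ over the cell containing $t$, or $1$ if that cell is empty. Define a lack of fit and a spread by
\[
\hat U(\theta')^2=\int_\T\|\A_{\theta',t}(\hat L_t-P_{\theta',t})\|_\circ^2\,dt,\qquad
W(\theta')=\int_\T\!\int\max_{k,l}\,w\cdot\{\alpha'_k(t)-\alpha'_l(t)\}\,d\nu(w)\,dt.
\]
Let $\Theta$ be the parameter set in (C3) below and let $\lambda_n=1/\log\log n$. The initial estimator $\tilde\theta$ minimizes
\begin{equation}\label{obj}
Q_n(\theta')=\hat U(\theta')-\lambda_nW(\theta')
\end{equation}
over a finite $\lambda_n^2$-net of $\Theta$ in $\|\cdot\|_\infty$. Its number of subgroups is $\hat K$.

The other blocks are used for Gauss--Newton updates. The derivative of $P_{\theta,t}$ in a direction $v$ is
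\[
\dot P_{\theta,t}[v](z)=\sum_k\{v_k(*)+p_k\,z\cdot v_k(t)\}e^{z\cdot\alpha_k(t)}.
\]
At the current value $\theta'$, define $\hat\D_t$, an operator $\hat H$ and a score $\psi$ by
\begin{gather*}
\hat\D_tv=\Pi\big(\mu_{\theta',t}^2\hat L_t\dot P_{\theta',t}[v]/P_{\theta',t}^2\big),\qquad
\langle\hat Hv,v'\rangle=\int_\T\langle\hat\D_tv,\hat\D_tv'\rangle_\circ\hat f(t)\,dt,\\
\psi(O;v)=\langle\hat\D_Tv,\rho(O;\theta')\rangle_\circ.
\end{gather*}
Divide $[0,1]$ into $J$ equal intervals, and let $r$ be the smoothness in (C3). Let $\{\phi_l\}$ be the orthonormal system consisting, in each of the $\hat K$ components, of the indicator of $*$ and the Legendre polynomials of degree less than $\lceil r\rceil$ on each interval. The update from a block $I$ is
\begin{equation}\label{update}
\theta^+=\sum_l\phi_l\Big\{\langle\phi_l,\theta'\rangle+\frac1{|I|}\sum_{i\in I}\psi(O_i;\hat H^{-1}\phi_l)\Big\},
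\end{equation}
with $\theta^+=\theta'$ if $\hat H$ is not invertible. The iterates need not be continuous or have weights summing to one. Starting from $\tilde\theta$, we apply (\ref{update}) with $I_1,\dots,I_{S+1}$ in turn and call the result $\hat\theta=(\hat p,\hat\alpha)$.

\section{Theoretical properties}
Let $d_W$ be the $1$-Wasserstein distance, and metrize error laws by $\sup_td_W(F_t,F'_t)$. The loss $\ell(\hat\theta,\theta)$ is $1$ if $\hat K\ne K$. Otherwise it is the smallest value of $\min\{1,\|\hat\theta-\theta\|_2^2\}$ over relabelings. An \emph{exponential sum} is a finite sum $\sum_lc_le^{x_l\zeta}$ with real $x_l$.

\subsection{Asymptotic properties}
\noindent\textbf{Definition.} An entire function $M$ of one variable is \emph{aperiodic} if, for all exponential sums $S_0$, $S_1$ and $P\not\equiv0$, the quotient $(S_0+\zeta S_1)/P$ is entire whenever its product with $M$ is entire. The error law $F$ is aperiodic if, for every $t$ with distinct coordinates, $\zeta\mapsto M_t(\zeta w)$ is aperiodic for a dense set of $w\in\R^m$.

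\medskip
The case $S_0=1$, $S_1=0$ says that the error is not itself a location mixture. By Lemma \ref{zeros}, $M$ is aperiodic if it has finitely many zeros in each vertical strip. Section 5.1 gives examples.

\medskip
\noindent\textbf{Regularity conditions.} Fix $A>1$, $0<\gamma<1$ and $r>0$.
\begin{enumerate}
\item[(C1)] $T$ has a density $f$ on $\T$ with $A^{-1}\le f\le A$ and $|f(t)-f(s)|\le A|t-s|^\gamma$.
\item[(C2)] $F$ belongs to the class $\F$ of mean-zero families with $\int\exp(|y|^{1+\gamma})\,dF_t(y)\le A$ and $d_W(F_t,F_s)\le A|t-s|^\gamma$ for all $s,t\in\T$.
\item[(C3)] $\theta$ belongs to a known set $\Theta$ of configurations, with $K$ bounded, that is compact in $\|\cdot\|_\infty$ for each $K$. Its trajectories lie in a fixed H\"older ball of order $r$.
\item[(C4)] For each member of $\Theta$, either (a) $\alpha_1(x_0),\dots,\alpha_K(x_0)$ are distinct for some $x_0$, or (b) $K<2^m$.
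\item[(C5)] Each $F_t$ has a weakly differentiable density $g_t$ with $\int|\nabla g_t|^2/g_t\le A$.
\end{enumerate}

The estimator uses neither $A$ nor $\gamma$. Condition (C2) admits sub-Gaussian errors of any scale and imposes no mixing. Since $\gamma$ may be small, the error law may be far rougher in $t$ than the trajectories. Condition (C3) fixes the resolution of the search. A typical $\Theta$ is given by $p_k\ge p_0$ and $\|\alpha_k-\alpha_l\|_2\ge b$, for any $p_0,b>0$. Condition (C4) concerns only the noise-free problem. It ensures that values seen at different times can be joined into curves, and part (b) comes from a counting bound of Kahle (2010). Condition (C5) is used only to bound a variance from below.

\begin{theorem}\label{ident}
The aperiodic laws are dense in $\F$. Suppose that (C1)--(C4) hold and $F$ is aperiodic. Let $(\theta',F')$ be any model of the form (\ref{model}), with any number of subgroups, that gives the same law of $(T,Y)$. Then either $W(\theta')<W(\theta)$, or $\theta'$ is a relabeling of $\theta$ and $F'_t=F_t$ for almost every $t$.
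\end{theorem}

Thus the true configuration is the most spread out of those that fit the data. In particular, the data have at most one representation that satisfies the hypotheses. The next theorem is the main result.

\begin{theorem}\label{rate}
Suppose that (C1)--(C4) hold and $n^\varsigma\le J\le n^{1-\varsigma}$ for some $\varsigma>0$. There is an open dense set $\F_0\subset\F$, containing every aperiodic law, such that
\[
\Pr(\hat K\ne K)=O(n^{-2}),\qquad E\,\ell(\hat\theta,\theta)=O(J/n+J^{-2r}),
\]
uniformly over $f$, over $\theta\in\Theta$ and over $F$ in any compact subset of $\F_0$.
\end{theorem}

Taking $J\asymp n^{1/(2r+1)}$ gives the rate $n^{-2r/(2r+1)}$. Over a H\"older ball this is minimax even with observed labels and independent normal errors (Stone, 1982). It is also the rate of the oracle estimator in Theorem 1 of Liu et al.\ (2021). The case $K=1$ is included, so non-normal errors in $\F_0$ produce no spurious subgroups in large samples. An exceptional set cannot be avoided in general, because every model can be rewritten as a one-group model whose error contains the subgroup effect.

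For $x\in\X$ and $u\in\R^K$, let $\phi_{x,u}=\sum_l\{u\cdot\phi_l(x)\}\phi_l$. In the last update, define $\xi_i\in\R^K$ by $u\cdot\xi_i=\psi(O_i;\hat H^{-1}\phi_{x,u})$. Let $\hat V(x)$ be the sample covariance matrix of the $\xi_i$, $i\in I_{S+1}$, divided by $n'$.

\begin{theorem}\label{clt}
In the setting of Theorem \ref{rate}, let $F\in\F_0$ satisfy (C5) and let $J/n^{1/(2r+1)}\to\infty$. For every $x\in[0,1]$, after relabeling,
\[
\hat V(x)^{-1/2}\{\hat\alpha(x)-\alpha(x)\}\stackrel{d}{\to}N(0,I_K).
\]
The eigenvalues of $\hat V(x)$ are of exact order $J/n$ in probability.
\end{theorem}

The resulting confidence intervals are valid also at times where trajectories cross or coincide.

Next, suppose that all subjects share one schedule of $m\ge1$ visits. Then (\ref{model}) is the location mixture $Y_i=\alpha_{Z_i}+\varepsilon_i$ with distinct $\alpha_k\in\R^m$. We drop $t$ throughout, set $\hat f=1$, and let $\{\phi_l\}$ be the standard basis of the parameter space $\R^{K(m+1)}$.

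\begin{theorem}\label{rootn}
In the location mixture, let $\Theta$ be a compact set of configurations with $K$ bounded. There is an open dense subset of $\F$, containing every aperiodic law, on which the following holds for every $\theta\in\Theta$. We have $\Pr(\hat K=K)\to1$, and after relabeling $\sqrt n(\hat\theta-\theta)$ has a centered normal limit.
\end{theorem}

Our last result shows that the tail condition in (C2) cannot be replaced by a finite exponential moment. It applies to random and to common schedules.

\begin{theorem}\label{tails}
Let $K\ge2$. Suppose that each $F_t$ has a density $g_t$ whose logarithm is $\beta$-Lipschitz, and that
\begin{equation}\label{major}
\sum_{k\ge2}p_k\exp\{\beta|\alpha_k(t)-\alpha_1(t)|\}<p_1\quad\text{for all }t.
\end{equation}
Let $\theta'$ be any configuration sufficiently close to $\theta$ with $\sum_kp'_k\alpha'_k=\sum_kp_k\alpha_k$. Then $\theta'$ gives the same law of $(T,Y)$, with mean-zero error densities $g'_t$ that satisfy $|g'_t/g_t-1|\le C\|\theta'-\theta\|_\infty$.
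\end{theorem}

If one subgroup holds a majority, this covers Laplace, logistic and Student errors of large enough scale.

\section{Examples}
\subsection{Error Laws Example}
Call a law on $\R$ regular if its moment generating function has finitely many zeros in each vertical strip. Normal laws are regular, and so are densities equal to a normal density times a polynomial. A finite scale mixture of centered normal laws is regular, because the smallest variance dominates as $|\im\zeta|\to\infty$. A half-normal density $g$ is regular, because integration by parts gives $M(\zeta)=-g(0)/\zeta+O(|\zeta|^{-2})$ in strips. Regularity is preserved by shifts, scalings and independent sums, so skew-normal laws are regular too.

By Lemma \ref{zeros}, the mixed-effects error
\[
\varepsilon_j=X(T_j)+\sum_{l=1}^db_lh_l(T_j)+e_j
\]
is therefore aperiodic when $X$ is any centered Gaussian process, the $b_l$ and $e_j$ are centered and regular, and all these terms are independent of each other and of $T$. Theorem \ref{rate} also covers all laws in $\F$ close enough to such a law. A uniform error is not aperiodic, since it is the sum of a fair coin and a narrower uniform error.

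\subsection{Two Subgroups Example}
Take one visit, $K=2$ and $\Delta=\alpha_2-\alpha_1>0$. The zeros of $P_\theta$ are
\[
z_l=\{\log(p_1/p_2)+(2l+1)\pi\mathrm{i}\}/\Delta,\qquad l\in\mathbb{Z},
\]
so $Ee^{z_lY}=0$ for every light-tailed error. The spacing of the zeros gives $\Delta$, and their real part gives the weights. An aperiodic error may add zeros, but it cannot add a whole progression of this kind.

This example also shows that (\ref{major}) is sharp. Let $p_1>p_2$ and let the error density be proportional to $e^{-\beta|y|}$. If $\beta\Delta<\log(p_1/p_2)$, Theorem \ref{tails} gives a continuum of configurations near $\theta$ that fit the data. If $\beta\Delta>\log(p_1/p_2)$, then $z_0$ is an isolated zero of $L$ in the strip $|\re z|<\beta$ where $L$ is holomorphic. A nearby configuration that fits the data must have the same $z_0$ and the same mean, so it equals $\theta$.

\section{Conclusions and discussions}
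With light-tailed errors of a common law, subgroups can be told apart from non-normality, and their trajectories can be estimated at the oracle rate from a bounded number of visits. The common law is essential. If the error laws differ between subgroups, the centered response may itself be aperiodic, and the estimator then reports one group. The results are asymptotic, and we have not studied the method numerically. Its constants can be very large when the separation is small relative to the noise, because the zeros then lie far from the origin. Efficient weighting remains open, as does the case of heavy tails with no majority subgroup.

\section*{Supplementary Material}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\setcounter{subsection}{0}

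We first establish the analytic lemmas, then study the initial estimator and the updates, and finally prove Theorems \ref{ident}--\ref{tails}.

\subsection{Exponential sums and the estimating equation}
The letters $c,C$ denote positive constants. The letter $B$ denotes a function of the form $\exp\{C(1+|w|)^C\}$, every power of which is $\nu$-integrable. Put $|v|_t=|v(*)|+\sum_j|v(t_j)|$.

Since $R|y|\le|y|^{1+\gamma}+R^{1+1/\gamma}$ for $R\ge0$, condition (C2) gives, at $z=\zeta w$ and for each fixed $q$,
\begin{equation}\label{b1}
|M_t|\le B,\qquad E(|e^{z\cdot Y}|^q\mid T)\le B,\qquad |M_t-M'_s|\le B\,d_W(F_t,F'_s)^{1/2}.
\end{equation}
For the last bound, apply $|e^a-e^b|\le2|a-b|^{1/2}\max(|e^a|,|e^b|)$ and the Cauchy--Schwarz inequality to an optimal coupling. Let $\theta,\theta'$ range over a bounded set, put $\kappa=\|\theta-\theta'\|_\infty$, and write $P=P_{\theta,t}$ and $P'=P_{\theta',t}$. Taylor's formula gives
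\begin{equation}\label{b2}
\begin{gathered}
|P|\le B,\qquad|P-P'|\le B\kappa,\qquad|P-P'-\dot P[\theta-\theta']|\le B\kappa^2,\\
|\dot P[v]|\le B|v|_t,\qquad|\dot P[v]-\dot P'[v]|\le B\kappa|v|_t.
\end{gathered}
\end{equation}
Finally, for any two continuous functions $P,P'$ on the circle, with weights $\mu,\mu'$ and $\delta=\max|P-P'|$,
\begin{equation}\label{b3}
|\mu/P|\le1,\qquad|\mu^2/P-\mu'^2/P'|\le3\delta.
\end{equation}
Indeed, $|\mu-\mu'|\le\delta$. If $\mu\ge\mu'>0$, the difference is at most $(\mu^2-\mu'^2)/|P|+\mu'^2\delta/|PP'|\le3\delta$. If $\mu'=0$, it is at most $\mu\le\delta$.

\begin{lemma}\label{zeros}
Let $M$ be entire. If for every $a$ it has $o(y)$ zeros in $\{|\re\zeta|\le a,\ |\im\zeta|\le y\}$ as $y\to\infty$, then it is aperiodic.
\end{lemma}
Proof. Suppose that $g=(S_0+\zeta S_1)/P$ is not entire. If $S_1/P$ is not entire, put $S_*=S_1$. Otherwise put $S_*=S_0$, so that $S_*/P$ and $g$ have the same poles. Choose a pole $\zeta_0$ of $S_*/P$, a small circle $\mathcal{C}$ around it on which $P\ne0$, and an integer $d\ge0$ such that
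\[
I(y)=\oint_{\mathcal{C}}(\zeta-\zeta_0)^d\,\frac{S_*(\zeta+\mathrm{i}y)}{P(\zeta+\mathrm{i}y)}\,d\zeta
\]
is nonzero at $y=0$.

Consider the $y$ with $|e^{\mathrm{i}xy}-1|<\delta$ for all exponents $x$ of $S_*$ and $P$. By Bohr's almost periodicity of trigonometric sums, they meet every interval of some fixed length. If $\delta$ is small, then $|I(y)|\ge c$ and $|P(\zeta+\mathrm{i}y)|\ge c$ on $\mathcal{C}$ for all these $y$. In the second case, $g$ therefore has a pole inside $\mathcal{C}+\mathrm{i}y$. In the first case, $g(\zeta)/\zeta=S_1(\zeta)/P(\zeta)+O(1/|y|)$ on $\mathcal{C}+\mathrm{i}y$, so the same holds for large $|y|$. Thus $g$ has at least $cy$ poles up to height $y$ in a fixed strip, for all large $y$. They cannot all be zeros of $M$, so $Mg$ is not entire.\done

\begin{lemma}\label{division}
Let $P(\zeta)=\sum_kp_ke^{x_k\zeta}$ and $P'(\zeta)=\sum_lp'_le^{x'_l\zeta}$ have positive coefficients.

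(i) If $g=\sum_k(a_k+b_k\zeta)e^{x_k\zeta}$, and $g/P$ is entire and $O(\zeta^2)$ at $0$, then $g\equiv0$.

(ii) If $P/P'$ is entire and $1+O(\zeta^2)$ at $0$, and $\max x'-\min x'\ge\max x-\min x$, then $P'=P$.
\end{lemma}
Proof. Merge equal exponents. For any $\zeta_0$, we have $P(\zeta_0+\zeta)/P(\re\zeta_0)=\sum_kc_ke^{x_k\zeta}$ with $\sum_k|c_k|=1$. The quantity $\sup_{0<s\le1}\min_{|\zeta|=s}|\sum_kc_ke^{x_k\zeta}|$ is continuous in $(c_k)$. It is positive because zeros are isolated, so it is bounded below by compactness. The maximum principle now gives, whenever $g/P$ is entire,
\begin{equation}\label{div}
|(g/P)(\zeta_0)|\le C\max_{|\zeta-\zeta_0|\le1}|g(\zeta)|\big/P(\re\zeta_0).
\end{equation}
In (i) the right side is $O(1+|\zeta_0|)$. Hence $g/P$ is affine, and so it is zero.

In (ii) put $a=\max x-\max x'$, so that $a\le\min x-\min x'$. Then $P(s)/P'(s)\le Ce^{as}$ for all real $s$. By (\ref{div}) with denominator $P'$, the entire function $e^{-a\zeta}P/P'$ is bounded and hence constant. The expansion at $0$ gives $P/P'=1$.\done

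\begin{lemma}\label{design}
Let $\theta$ satisfy (C4).

(i) A configuration $\theta'$ with $P_{\theta',t}=P_{\theta,t}$ for all $t$ is a relabeling of $\theta$.

(ii) If $\sum_kb_ke^{z\cdot\alpha_k(s)}=0$ for all $s\in[0,1]^{m-1}$ and $z\in\mathbb{C}^{m-1}$, where $b\in\R^K$, then $b=0$.
\end{lemma}
Proof. By symmetry, an identity of this kind for ordered times holds for all times. Under (a), use a $t$ containing $x_0$ and $x$. Each pair $(\alpha'_l(x_0),\alpha'_l(x))$ equals some $(\alpha_k(x_0),\alpha_k(x))$, and $k$ is determined by the first coordinate. So $\alpha'_l=\alpha_k$, and the weights agree by the marginal law at $x_0$. For (ii), take $s=(x_0,\dots,x_0)$.

Under (b) we use the following form of Kahle's (2010) bound. Let $h_l$ be finitely many distinct functions, and let $c_l$ be real numbers, not all zero. If $\sum_lc_l\delta_{h_l(s)}=0$ for all $s\in[0,1]^d$, then at least $2^d$ of the $c_l$ are positive and at least $2^d$ are negative. For $d=0$ the hypothesis is $\sum_lc_l=0$ and the claim is clear. For $d\ge1$, discard the zero terms and choose $x$ at which the remaining $h_l(x)$ are not all equal. Grouping by this value gives at least two classes, each satisfying the hypothesis with $d-1$. The claim follows by induction.

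For (i), apply the bound with $d=m$ to the difference of the two mixing laws, which has at most $K$ positive atoms. For (ii), apply it with $d=m-1$.\done

\begin{lemma}\label{null}
Let $\theta$ be a configuration and $g$ an entire function with $\A_{\theta,t}g=0$. For every $w$, the function $\zeta\mapsto g(\zeta w)/P_{\theta,t}(\zeta w)$ is entire and $O(\zeta^2)$ at $0$.
\end{lemma}
Proof. By (\ref{b3}), $(\A_{\theta,t}g)(w,\cdot)$ is $L^2$-continuous in $w$, so it vanishes for every $w$. Fix $w$. For all $s>0$ outside a discrete set, $\mu_{\theta,t}(sw)>0$. For these $s$, the quotient $g(\zeta sw)/P_{\theta,t}(\zeta sw)$ equals on $|\zeta|=1$ an absolutely convergent series $h(\zeta)=\sum_{l\ge2}h_l\zeta^l$. Then $g(\zeta sw)-P_{\theta,t}(\zeta sw)h(\zeta)$ vanishes on the circle and hence in the disc. Let $s\to\infty$.\done

Let $U$ be defined as $\hat U$, with $L_t$ in place of $\hat L_t$. By (\ref{b1})--(\ref{b3}), its integrand is continuous in $t$, and $U(\theta')$ is jointly continuous in $(\theta',\theta,F)$.

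\begin{lemma}\label{maximal}
Assume (C2)--(C4) and let $F$ be aperiodic. If a configuration $\theta'$ has $U(\theta')=0$ and $W(\theta')\ge W(\theta)$, then it is a relabeling of $\theta$.
\end{lemma}
Proof. By Lemma \ref{null}, $M_tP_{\theta,t}/P_{\theta',t}$ is entire and $1+O(\zeta^2)$ along $z=\zeta w$, for all $t$ and $w$. By aperiodicity, the same is true of $P_{\theta,t}/P_{\theta',t}$ for a dense set of $(t,w)$. On that set, Lemma \ref{division}(ii) shows that the integrand of $W(\theta')$ is at most that of $W(\theta)$. By continuity this holds everywhere, and $W(\theta')\ge W(\theta)$ then forces equality everywhere. Lemma \ref{division}(ii) now gives $P_{\theta',t}(w)=P_{\theta,t}(w)$ on the dense set, so $P_{\theta',t}\equiv P_{\theta,t}$ for all $t$. Apply Lemma \ref{design}(i).\done

We turn to the derivative. Put $\D_tv=\A_{\theta,t}(M_t\dot P_{\theta,t}[v])$. It depends on $v$ only through $v_t=(v(*),v(t_1),\dots,v(t_m))$. Hence $\langle\D_tv,\D_tv'\rangle_\circ=v_t^\top\Gamma_tv'_t$ for a matrix $\Gamma_t$ with blocks $\Gamma_t^{jl}$, $0\le j,l\le m$. By (\ref{b1})--(\ref{b3}), $\Gamma_t$ is continuous in $t$, and it is continuous in $(\theta,F)$ uniformly in $t$.

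For any bounded measurable $\Gamma$, the operator $H$ of the form $\int_\T v_t^\top\Gamma_tv'_t\,dt$ splits as
\begin{equation}\label{split}
H=G+\K.
\end{equation}
Here $G$ is multiplication by $G(*)=I_K$ and by $G(x)=\int\Gamma^{jj}_{t(x,s)}\,ds$ for $x\in[0,1]$. The integral is over ordered $s\in[0,1]^{m-1}$, the vector $t(x,s)$ is obtained by inserting $x$ into $s$, and $j$ is the position of $x$. The remainder $\K$ is an integral operator on $\X$ with kernel bounded by $C(1+\sup_t|\Gamma_t|)$. Changing $\Gamma$ uniformly by $\delta$ changes $H$ and each $G(x)$ by at most $C\delta$ in operator norm.

\begin{lemma}\label{coercive}
Assume (C2)--(C4), let $F$ be aperiodic, and let $\Gamma_t$ come from $\D_t$. Then $H\ge cI$, and $G(x)\ge cI_K$ for all $x$.
\end{lemma}
Proof. Suppose that $t$ has distinct coordinates and $\D_tv=0$. By Lemma \ref{null} and aperiodicity, $\dot P_{\theta,t}[v]/P_{\theta,t}$ is entire and $O(\zeta^2)$ along a dense set of directions. Lemma \ref{division}(i) gives $\dot P_{\theta,t}[v]\equiv0$. The functions $e^{z\cdot y}$ and $z_je^{z\cdot y}$, over distinct $y$ and all $j$, are linearly independent. Therefore
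\begin{equation}\label{kernel}
\sum_kv_k(*)e^{z\cdot\alpha_k(t)}\equiv0,\qquad\sum_kp_kv_k(t_j)e^{z\cdot\alpha_k(t)}\equiv0\quad(1\le j\le m).
\end{equation}

If $b^\top G(x)b=0$ for some $x\in[0,1]$, then (\ref{kernel}) holds at $t(x,s)$ with $v(x)=b$ for almost every $s$. Setting $z_j=0$ gives $\sum_kp_kb_ke^{z\cdot\alpha_k(s)}\equiv0$ for almost every $s$, and so for every $s$. Lemma \ref{design}(ii) gives $b=0$. Since $G$ is continuous by dominated convergence, $G(x)\ge cI_K$.

If $\langle Hv,v\rangle=0$, then (\ref{kernel}) holds for almost every $t$. Fubini's theorem and the same argument give $v=0$. In (\ref{split}), $G$ is invertible and $\K$ is compact, so the injective operator $H$ is invertible by the Fredholm alternative. It is also nonnegative, so $H\ge cI$.\done

\subsection{Consistency and convergence}
Fix $\theta^0\in\Theta$ and an aperiodic $F^0\in\F$. In this section the true $(\theta,F)$ ranges over a neighborhood of $(\theta^0,F^0)$ in $\Theta\times\F$, with the same $K$, and $F$ need not be aperiodic. All bounds are uniform over that neighborhood and over $f$, for large $n$. We use Rosenthal's (1970) inequality in the following form. For $q\ge2$, a centered average of $N$ independent copies of $X$ has $q$th absolute moment at most
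\[
C_q\{(E|X|^2/N)^{q/2}+N^{1-q}E|X|^q\}.
\]

\subsubsection{Consistency of initial estimator}
Let $\|\cdot\|_{\circ,4}$ be the $L^4$ norm in $(w,\zeta)$.

\begin{proposition}\label{initial}
There is $c_1>0$ such that, with $\eta_n=n^{-c_1}$, the event
\[
\mathcal{E}_n=\Big\{\sup_t\big(|\hat f(t)-f(t)|+\|\hat L_t-L_t\|_{\circ,4}\big)\le\eta_n\Big\}
\]
has probability $1-O(n^{-2})$. Given $\kappa_*>0$, the neighborhood can be chosen so that, on $\mathcal{E}_n$, we have $\hat K=K$ and $\|\tilde\theta-\theta\|_\infty\le\kappa_*$ after relabeling.
\end{proposition}
Proof. Let $h$ be the side of the cubes. Each cell has volume at least $h^m/m!$, and $Nh^m\ge n^c$. By (C1), (C3) and (\ref{b1}), the mean of $\hat f(t)\hat L_t(z)$ is within $Bh^c$ of $f(t)L_t(z)$. By Rosenthal's inequality, its $q$th central moment is at most $B(Nh^m)^{-q/2}$. Integrate over $(w,\zeta)$, apply Markov's inequality with a large $q\ge4$, and sum over the $O(n)$ cells. The case $z=0$ treats $\hat f$ in the same way. Dividing by $\hat f$ gives the first claim.

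On $\mathcal{E}_n$ we have $|\hat U-U|\le\eta_n$ by (\ref{b3}). At a net point within $\lambda_n^2$ of $\theta$, (\ref{key}) gives $U\le C\lambda_n^2$, and $W$ is within $C\lambda_n^2$ of $W(\theta)$. Comparing (\ref{obj}) at $\tilde\theta$ and at this point gives $U(\tilde\theta)-\lambda_nW(\tilde\theta)\le C\lambda_n^2-\lambda_nW(\theta)$. Since $W$ is bounded and $U\ge0$,
\[
U(\tilde\theta)\le C\lambda_n,\qquad W(\tilde\theta)\ge W(\theta)-C\lambda_n.
\]
Suppose the second claim fails. Then these inequalities hold along a sequence with $n\to\infty$ and $(\theta,F)\to(\theta^0,F^0)$, while no relabeling of $\tilde\theta$ is within $\kappa_*$ of $\theta$. By compactness, a subsequence of $\tilde\theta$ converges in $\Theta$. By continuity of $U$ and $W$, its limit contradicts Lemma \ref{maximal} for $(\theta^0,F^0)$.\done

\subsubsection{Convergence of the updates}
Put $a_n=J^{-r}+(J/n)^{1/2}$. Within an update, expectations are conditional on the earlier blocks.

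\begin{proposition}\label{newton}
For a small enough neighborhood, the following holds on an event that depends only on $I_0,\dots,I_S$ and has probability $1-O(n^{-2})$. We have $\hat K=K$ and, after relabeling, uniformly over $x\in\X$ and unit vectors $u$,
\begin{equation}\label{final}
u\cdot\{\hat\theta(x)-\theta(x)\}=\frac1{n'}\sum_{i\in I_{S+1}}u\cdot(\xi_i-E\xi_i)+O(J^{-r})+o(a_n).
\end{equation}
Moreover, $E|\xi_i|^q\le C_qJ^{q-1}$ for $q\ge2$.
\end{proposition}
Proof. Work on $\mathcal{E}_n$. Consider one update from a value $\theta'$ with $\kappa=\|\theta'-\theta\|_\infty\le\kappa_*\le1$.

\emph{Step 1: the derivative.} With primes referring to $\theta'$,
\[
\hat\D_tv-\A_{\theta',t}(M_t\dot P'[v])=\Pi\big[(\mu'/P')^2\{\hat L_t-L_t+M_t(P-P')\}\dot P'[v]\big].
\]
The projection $\Pi$ is a contraction. H\"older's inequality and (\ref{b1})--(\ref{b3}) therefore give
\begin{equation}\label{jac}
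\|\D_tv\|_\circ\le C|v|_t,\qquad\|\hat\D_tv-\D_tv\|_\circ\le C(\kappa+\eta_n)|v|_t.
\end{equation}

\emph{Step 2: the inverse.} Let $\Gamma^0_t$ be the matrix for $(\theta^0,F^0)$. Since $f\ge A^{-1}$, the bounds of Lemma \ref{coercive} hold for $f(t)\Gamma_t^0$. By (\ref{jac}), the matrix defining $\hat H$ is uniformly as close to $f(t)\Gamma^0_t$ as we wish, once $\kappa_*$ and the neighborhood are small. So the splitting $\hat H=\hat G+\hat\K$ has $\hat H\ge cI$, $\hat G\ge cI$ and $\|\hat\K v\|_\infty\le C\|v\|_1$. The identity
\[
\hat H^{-1}=\hat G^{-1}-\hat G^{-1}\hat\K\hat G^{-1}+\hat G^{-1}\hat\K\hat H^{-1}\hat\K\hat G^{-1}
\]
then shows that $\hat H^{-1}-\hat G^{-1}$ is bounded from $L^1$ to $L^\infty$. Hence, for bounded $\phi$,
\begin{equation}\label{inv}
\|\hat H^{-1}\phi\|_q\le C\|\phi\|_q,\qquad1\le q\le\infty.
\end{equation}

\emph{Step 3: one update.} By (\ref{key}) and (\ref{b1})--(\ref{b3}), $E\{\rho(O;\theta')\mid T=t\}=\D_t(\theta-\theta')+O(\kappa^2)$ in $\|\cdot\|_\circ$. We also have (\ref{jac}), $|\hat f-f|\le\eta_n$ and $\int_\T|v|_t^q\,dt\le C_q\|v\|_q^q$. It follows that
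\begin{equation}\label{score}
E\psi(O;v)=\langle\hat Hv,\theta-\theta'\rangle+O\{\kappa(\kappa+\eta_n)\|v\|_1\},\qquad E|\psi(O;v)|^q\le C_q\|v\|_q^q.
\end{equation}
The function $\phi_{x,u}$ is either bounded by $CJ$ and supported on one interval, or equal to $u$ at $*$ and zero elsewhere. So $\|\phi_{x,u}\|_q\le CJ^{1-1/q}$. It reproduces polynomials of degree less than $\lceil r\rceil$, so $\langle\phi_{x,u},\theta\rangle=u\cdot\theta(x)+O(J^{-r})$ by Taylor's formula. Take $v=\hat H^{-1}\phi_{x,u}$ in (\ref{score}). By (\ref{update}) and (\ref{inv}),
\begin{equation}\label{step}
u\cdot\{\theta^+(x)-\theta(x)\}=R(x,u)+O\{J^{-r}+\kappa(\kappa+\eta_n)\},
\end{equation}
where $R(x,u)$ is the centered average of $\psi(O_i;v)$ over the block $I$, and $E|\psi(O;v)|^q\le C_qJ^{q-1}$. As $J\le|I|$, Rosenthal's inequality gives $E|R(x,u)|^q\le C_q(J/|I|)^{q/2}$.

\emph{Step 4: iteration.} Both $a_n$ and $\eta_n$ are $O(n^{-c})$. Choose $\tau>0$ with $n^\tau(n^\tau a_n+\eta_n)\to0$. The function $R$ is linear in $u$ and piecewise polynomial in $x$, so its supremum is at most a constant times its maximum over $O(J)$ points. Markov's inequality with a large $q$ gives $\sup|R|\le n^\tau a_n$ with conditional probability $1-O(n^{-3})$.

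Let $\kappa_s$ be the error in $\|\cdot\|_\infty$ after $s$ updates. If $\kappa_*$ is small, (\ref{step}) gives
\[
\kappa_s\le\kappa_{s-1}/3+Cn^\tau a_n\quad\text{whenever }\kappa_{s-1}\le\kappa_*.
\]
Choose the neighborhood so that Proposition \ref{initial} gives $\kappa_0\le\kappa_*$. By induction and a union bound, with probability $1-O(n^{-2})$ all $\kappa_s\le\kappa_*$ for $s\le S$, and $\kappa_S\le3^{-S}+Cn^\tau a_n\le C'n^\tau a_n$. Then $\kappa_S(\kappa_S+\eta_n)=o(a_n)$, and (\ref{step}) for the last block is (\ref{final}).\done

\subsection{Proof of the Theorems}
\noindent\emph{Proof of Theorem \ref{ident}.} Let $F\in\F$, $\varepsilon\sim F_t$ and $0<s<1$. Independently, let $b$ be Bernoulli with mean $s$ and let $V$ be standard normal in $\R^m$. Choose $\sigma>0$ with $E\exp(|2\sigma V|^{1+\gamma})\le A$, and put
\[
\varepsilon^{(s)}=(1-s)(1-b)\varepsilon+s\sigma(2-b)V.
\]
Its law satisfies the tail bound in (C2) by convexity, and the Wasserstein bound by using the same $(b,V)$ in a coupling. It has mean zero and is within $Cs$ of $F$. For $w\ne0$ and $a=s^2\sigma^2|w|^2/2$, its transform at $\zeta w$ is
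\[
e^{a\zeta^2}\big\{s+(1-s)M_t((1-s)\zeta w)\,e^{3a\zeta^2}\big\}.
\]
In a vertical strip $M_t((1-s)\zeta w)$ is bounded, so the braces tend to $s$ as $|\im\zeta|\to\infty$. By Lemma \ref{zeros} this law is aperiodic, which proves density.

Now let $(\theta',F')$ give the same law as $(\theta,F)$. For almost every $t$, $F'_t$ has all exponential moments, because $Y$ has them given $T=t$. So $L_t-P_{\theta',t}=(M'_t-1)P_{\theta',t}$ with $M'_t$ entire and $1+O(|z|^2)$, and $U(\theta')=0$. By Lemma \ref{maximal}, either $W(\theta')<W(\theta)$ or $\theta'$ is a relabeling of $\theta$. In the latter case $M'_t=M_t$, so $F'_t=F_t$.\done

\noindent\emph{Proof of Theorem \ref{rate}.} Square (\ref{final}), take expectations and integrate over $x$. Since the loss is at most $1$, Proposition \ref{newton} gives both bounds uniformly on a neighborhood of $(\theta^0,F^0)$. As $\Theta$ is compact, finitely many such neighborhoods cover $\Theta\times\{F^0\}$. So each aperiodic $F^0$ has an open neighborhood $\mathcal{U}(F^0)$ such that the bounds are uniform on $\Theta\times\mathcal{U}(F^0)$. Let $\F_0$ be the union of the sets $\mathcal{U}(F^0)$. It is open, it is dense by Theorem \ref{ident}, and each compact subset is covered by finitely many of them.\done

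\noindent\emph{Proof of Theorem \ref{clt}.} Condition on $I_0,\dots,I_S$ and work on the event of Proposition \ref{newton}. The input $\theta'$ of the last update has $\kappa+\eta_n=o(1)$. We first show that $\Var(u\cdot\xi_i)\ge cJ$ for unit $u$.

Put $\phi=\phi_{x,u}$, $v=\hat H^{-1}\phi$ and $h(t,y)=\psi((t,y);v)$. Then $\phi(*)=0$, and $\|\phi\|_2^2\ge J$ because of the constant Legendre polynomials. Write $\phi^k$ for the $k$th component of $\phi$. Since $\nabla_ye^{z\cdot y}=ze^{z\cdot y}$,
\begin{equation}\label{cr}
\sum_kp_k\,\phi^k(t)\cdot\int\nabla_yh(t,\alpha_k(t)+y)\,g_t(y)\,dy=\big\langle\hat\D_tv,\ \A_{\theta',t}(M_t\dot P_{\theta,t}[\phi])\big\rangle_\circ.
\end{equation}
By (\ref{b3}) and (\ref{jac}), the right side is $\langle\hat\D_tv,\hat\D_t\phi\rangle_\circ+o(1)|v|_t|\phi|_t$. By (\ref{inv}), its integral against $f$ is
\[
\langle\hat Hv,\phi\rangle+o(\|v\|_2\|\phi\|_2)=\{1+o(1)\}\|\phi\|_2^2.
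\]

On the left of (\ref{cr}), $h$ and $\nabla_yh$ are square integrable by (\ref{b1}), so we may integrate by parts. Since $\int\nabla g_t=0$, we may also center $h$. By (C5) and the Cauchy--Schwarz inequality, the $k$th integral has norm at most $A^{1/2}\Var\{h(T,Y)\mid T=t,Z=k\}^{1/2}$. The integral of the left side against $f$ is therefore at most $C\|\phi\|_2\Var\{h(T,Y)\}^{1/2}$. Hence $\Var(u\cdot\xi_i)\ge c\|\phi\|_2^2\ge cJ$.

The covariance matrix of $\xi_i$ thus has eigenvalues in $[cJ,CJ]$, and $E|\xi_i|^4\le CJ^3$. The Lyapunov ratio is $O(J/n)$, so the standardized average in (\ref{final}) is asymptotically standard normal. The sample covariance matrix has error $O_p\{(J^3/n)^{1/2}\}=o_p(J)$. The remainder in (\ref{final}) is $o\{(J/n)^{1/2}\}$ by the condition on $J$. These bounds are uniform on the conditioning event, so Slutsky's lemma gives the result.\done

\noindent\emph{Proof of Theorem \ref{rootn}.} The vectors $\alpha_k$ are distinct. By linear independence of the functions $e^{z\cdot y}$ and $z_je^{z\cdot y}$, the sum $P_\theta$ determines $\theta$ up to labels, and $\dot P_\theta[v]\equiv0$ implies $v=0$. These two facts replace Lemma \ref{design}, the only place where $m\ge2$ and (C4) were needed. Lemma \ref{maximal} then holds, and the first paragraph of the proof of Lemma \ref{coercive} shows that the matrix $H=\D^*\D$ is positive definite for aperiodic $F$.

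Proposition \ref{initial} holds with a single cell. The proof of Proposition \ref{newton} holds with $a_n=n^{-1/2}$ and no approximation error, and (\ref{inv}) is immediate in finite dimensions. It gives
\[
\hat\theta-\theta=\frac1{n'}\sum_{i\in I_{S+1}}(\xi_i-E\xi_i)+o(n^{-1/2}),\qquad\xi_i=\hat H^{-1}\hat\D^*\rho(Y_i;\theta').
\]
By (\ref{b1})--(\ref{b3}) and (\ref{jac}), $\xi_i$ is within $o(1)$ of $H^{-1}\D^*\rho(Y_i;\theta)$ in conditional mean square. The latter vectors are independent, centered and square integrable, so the central limit theorem applies. The open dense set is constructed as in the proofs of Theorems \ref{ident} and \ref{rate}.\done

\noindent\emph{Proof of Theorem \ref{tails}.} Fix $t$, and consider the Banach space of continuous functions $h$ on $\R^m$ with finite norm $\sup|h|/g_t$. The shift $\mathcal{S}_yh=h(\cdot-y)$ has operator norm at most $e^{\beta|y|}$. Put
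\[
\mathcal{T}_\theta=\sum_kp_k\mathcal{S}_{\alpha_k(t)}=p_1\mathcal{S}_{\alpha_1(t)}\Big\{I+\sum_{k\ge2}\frac{p_k}{p_1}\mathcal{S}_{\alpha_k(t)-\alpha_1(t)}\Big\}.
\]
The density of $Y$ given $T=t$ is $\mathcal{T}_\theta g_t$. By (\ref{major}), compactness of $\T$ and the Neumann series, $\mathcal{T}_{\theta'}$ has an inverse that is bounded uniformly in $t$ and in $\theta'$ near $\theta$. Since $\log g_t$ is Lipschitz, $(\mathcal{T}_\theta-\mathcal{T}_{\theta'})g_t$ has norm at most $C\|\theta-\theta'\|_\infty$. Define
\[
g'_t=g_t+\mathcal{T}_{\theta'}^{-1}(\mathcal{T}_\theta-\mathcal{T}_{\theta'})g_t.
\]
Then $|g'_t/g_t-1|\le C\|\theta-\theta'\|_\infty$, so $g'_t>0$ for $\theta'$ near $\theta$. Also $\mathcal{T}_{\theta'}g'_t=\mathcal{T}_\theta g_t$. Integrating this identity against $1$ and against $y$ shows that $g'_t$ is a density with mean zero.\done

\section*{References}
{\small
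\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\item Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. \emph{Ann. Statist.} 51, 362--390.
\item Bauer, D. J. and Curran, P. J. (2003). Distributional assumptions of growth mixture models: implications for overextraction of latent trajectory classes. \emph{Psychol. Methods} 8, 338--363.
\item Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.} 34, 1204--1232.
\item Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. \emph{Scand. J. Statist.} 41, 227--239.
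\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\item Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli} 22, 193--212.
\item Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.
\item Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. \emph{Ann. Statist.} 35, 224--251.
\item Jawad, T. and Ravindra, V. (2027). When is branching structure learnable? Detection and assignment thresholds from sparse longitudinal data. arXiv:2612.47037.
\item Kahle, T. (2010). Neighborliness of marginal polytopes. \emph{Beitr. Algebra Geom.} 51, 45--56.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
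\item Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. \emph{J. Opt. Soc. Amer. A} 4, 180--188.
\item Liu, M., Yang, J., Liu, Y., Jia, B., Chen, Y.-F., Sun, L. and Ma, S. (2021). A fusion learning method to subgroup analysis of Alzheimer's disease. arXiv:2103.06363.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27, 1443--1490.
\item Muth\'en, B. and Shedden, K. (1999). Finite mixture modeling with mixture outcomes using the EM algorithm. \emph{Biometrics} 55, 463--469.
\item Parthasarathy, K. R., Ranga Rao, R. and Varadhan, S. R. S. (1962). On the category of indecomposable distributions on topological groups. \emph{Trans. Amer. Math. Soc.} 102, 200--217.
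\item Pearson, K. (1895). Contributions to the mathematical theory of evolution, II: Skew variation in homogeneous material. \emph{Phil. Trans. R. Soc. A} 186, 343--414.
\item Ritt, J. F. (1929). On the zeros of exponential polynomials. \emph{Trans. Amer. Math. Soc.} 31, 680--686.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.
\item Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. \emph{J. R. Statist. Soc. B} 79, 5--27.
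\end{list}}

\end{document}
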